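# Online Scheduling of Arbitrarily Large Jobs in Distributed Machine Learning Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shared machine learning clusters admit training jobs online and assign workers and parameter servers to them. For this problem, Bao, Peng, Wu and Li proved a competitive ratio that grows with the time horizon and the cluster size. Their proof needs every job to be negligible next to a single server. We remove all restrictions on job size.

Consider $R$ resource types and at most $G$ server types per pool. Suppose that positive utility densities and job lengths lie in known ranges, of ratios $\theta$ and $D$. We give a randomized algorithm that is $O(GR(1+\ln\theta D))$-competitive against an oblivious adversary. It never preempts, resizes or migrates a job, although the offline optimum may do all three. A lower bound of $(2R-1)(\frac12+\ln\theta D)$ shows that for bounded $G$ this is optimal up to a constant factor, jointly in $R$, $\theta$ and $D$. For negligible jobs on arbitrary servers, we also halve the leading constant of the earlier ratio.

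## I. Introduction

Companies train many machine learning (ML) models at once on shared clusters. In the parameter server framework, a job consists of *workers*, which compute gradients, and *parameter servers*, which aggregate them. When a job is submitted, the operator must decide whether to take it, when to run it and where to put it. The job's utility depends on when it finishes.

Bao et al. [1] formalized this problem and designed the primal-dual scheduler OASiS. Their main theorem gives it a competitive ratio $2\alpha$. Here $\alpha$ is the logarithm of a quantity that involves the range of utilities, the time horizon and the total capacity of the cluster.

What can be guaranteed when one job takes up much of the cluster? The analysis in [1] assumes that each worker and parameter server is small. Its last step goes further and treats a job's whole demand on a server as infinitesimal. The theorem fails without this stronger condition (Section V). Yet distributed training exists because jobs outgrow a server, and the simulations in [1] allow one job up to 100 workers on 50 servers.

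We present STAIR, a randomized scheduler for jobs of any size. A worker may fill a server, a job may fill the cluster, and deadlines need no slack. Given bounds on utilities and job lengths, STAIR is $O(GR(1+\ln\theta D))$-competitive. For a bounded number $G$ of server types we prove a matching lower bound, so the optimal ratio is

$$\Theta\big(R\,(1+\ln\theta D)\big).$$

Randomization is necessary, since deterministic algorithms have ratio at least $\theta D$.

The main difficulty is to pay the *sum* of $\ln\theta$ and $\ln D$. Randomly selecting one class of densities and one class of lengths pays their product. Pricing an enlarged virtual cluster pays the sum, but produces fragmented schedules that are hard to fit online into the real cluster. Our main tool is a ledger whose future prices always form a descending staircase. Each job is booked on one interval, starting at a step. By stretching the dual prices in time, we show that these rigid bookings compete with all elastic, preemptive schedules. Online interval coloring then selects the admitted jobs and their servers.

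Two further results complete the comparison with [1]. For negligible jobs we obtain a ratio strictly below $2\alpha$, with optimal leading constant. For the sigmoid utilities of [1], with job lengths and cluster shares in fixed ranges, our ratio is independent of the horizon, whereas $\alpha$ can grow linearly with it.

## II. Related Work

### A. Scheduling in Distributed Machine Learning Systems

Our model is that of OASiS [1]. Yu et al. [2] extend its approach to co-located workers and parameter servers. Their prices retain a scaling factor proportional to the horizon and the total capacity. Ours have no such factor.

### B. Online Allocation of Reusable Resources

Exponential prices for admission control go back to Awerbuch, Azar and Plotkin [3]; see [4] for the primal-dual view. Sun et al. [5] obtain $O(\ln\theta D)$ for knapsacks with departures when each item uses an $O(1/\ln\theta D)$ fraction of a knapsack. They also treat multi-dimensional sizes. Ekbatani et al. [6] reach $(1+o(1))\ln\theta D$ for single-server jobs that start on arrival, as capacities tend to infinity. Chen et al. [7] extend that result to drifting rewards. All of these guarantees need small jobs.

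For large jobs, Awerbuch et al. [8] use random selection of a class. Goldman et al. [9] obtain $O(\log D)$ for non-preemptive deadline scheduling on one machine, with value equal to length. Rounding schemes of Nekouyan et al. for identical units, reviewed in [7, Sec. 2], handle variable rewards or variable durations. We let both vary. We know of no earlier $O(1+\ln\theta D)$ bound against the preemptive optimum for start times fixed on arrival, even on one machine.

We borrow three further ideas.

- Filtering requests deterministically and then selecting among them at random appears in Leonardi et al. [10].
- Our coloring subroutine is that of Kierstead and Trotter [11], as extended to intervals with sizes in [12].
- Our lower bound combines incompatible batches, in the style of Naori and Raz [13], with the rising-value argument of [6], [7], [14].

The stretching of prices is related in spirit to the laxity-reduction bounds of Chen, Megow and Schewior [15].

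## III. Problem Model

### A. Distributed Machine Learning System

Time consists of slots $1,\dots,T$. A pool of $H$ servers hosts workers, and a separate pool of $K$ servers hosts parameter servers. There are $R$ resource types, one of which is bandwidth. The capacities in the two pools are $c_h^r$ and $c_k^r$. We call workers and parameter servers *containers*.

Jobs are revealed one at a time, in order of their arrival slots $a_i$. Job $i$ needs an integer number $W_i\ge1$ of worker-slots and can use at most $N_i$ workers at once. In the notation of [1], $W_i=\lceil E_iN_iM_i(\tau_i+2e_i/b_i)\rceil$.

A worker and a parameter server of job $i$ have nonzero demand vectors $(w_i^r)$ and $(s_i^r)$. The ratio of their bandwidths is $\beta_i\in(0,1]$. If the job's last active slot is $\hat t_i$, it earns $f_i(\hat t_i-a_i)$, where $f_i\ge0$ is non-increasing.

### B. Offline Optimization Problem

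Let the integers $y_{ih}(t),z_{ik}(t)\ge0$ count the workers and parameter servers of job $i$ on each server. They vanish for $t<a_i$. Write $y_i(t)$ and $z_i(t)$ for their sums over servers. The goal is to maximize the total utility of admitted jobs. Each admitted job must satisfy

$$\sum_t y_i(t)\ge W_i,\qquad y_i(t)\le N_i,\qquad \beta_iy_i(t)\le z_i(t)\le y_i(t),\tag{1}$$

and all capacities must be respected:

$$\sum_i w_i^ry_{ih}(t)\le c_h^r,\qquad \sum_i s_i^rz_{ik}(t)\le c_k^r.\tag{2}$$

Let $OPT$ be the optimal value. A feasible solution is *exact* if every admitted job gets exactly $W_i$ worker-slots. Deleting surplus containers shows that some optimal solution is exact.

An online algorithm fixes a job's admission and entire schedule on arrival. It is $\Gamma$-competitive if $OPT\le\Gamma\cdot\mathbb E[ALG]$ on every input chosen independently of its random bits.

## IV. Online Algorithm

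### A. Problem Reformulation

We summarize each job by a length and a share of the cluster.

**Length.** Suppose the empty cluster can host $Y_i$ workers and $Z_i$ parameter servers of job $i$. Put

$$n_i=\min\{N_i,W_i,Y_i,\lfloor Z_i/\beta_i\rfloor\},\qquad n_i'=\lceil\beta_in_i\rceil,\qquad P_i=\lceil W_i/n_i\rceil .$$

The *length* $P_i$ is the job's shortest possible running time. Its *attainable* utilities are $f_i(t-a_i)$ for $a_i+P_i-1\le t\le T$. We discard jobs that cannot finish even in an empty cluster.

**Server types.** Each pool is partitioned in advance into at most $G$ groups with two properties:

1. Within a group, the capacities of each resource differ by a factor of at most 2.
2. A container that fits on one empty server of a group fits on all of them.

Identical servers always form a group, so every cluster has such a partition.

**Footprint.** Let $c_{\mathcal G}^r$ be the least type-$r$ capacity in a worker group $\mathcal G$. With the convention $0/0=0$, define

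$$\omega_{i\mathcal G}=\max_r \frac{w_i^r}{c^r_{\mathcal G}},\qquad \nu_i=\min_{\mathcal G:\ \omega_{i\mathcal G}\le1}\frac{\omega_{i\mathcal G}}{|\mathcal G|}.$$

A minimizing group is the *home* of the job's workers. Define $\nu_i'$ and a home for its parameter servers in the same way. The job's *footprint* is

$$\phi_i=\min\{1,\max(n_i\nu_i,\ n_i'\nu_i')\}.$$

With identical servers in each pool, $\phi_i$ is the largest fraction of a pooled resource that the job uses at full speed. The *density* of a utility $F$ of job $i$ is $F/(\phi_iP_i)$.

Like [1], we need advance bounds on utilities.

**Assumption 1.** We know $L,U>0$ and an integer $P_0\ge1$ such that, for every job $i$, $P_i\ge P_0$ and all positive attainable utilities lie in $[L\phi_iP_i,\ U\phi_i]$.

Set

$$\rho=\frac{U}{LP_0}\ge1,\qquad m=\lceil\log_2(1+\rho)\rceil .$$

If positive densities lie in $[L,\theta L]$ and lengths lie in $[P_0,DP_0]$, we may take $\rho=\theta D$. Utilities may drop to zero, so hard deadlines are allowed.

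### B. Online Algorithm

STAIR keeps a *ledger* value $g(t)$ for each slot. The slot's *level* and *price* are

$$\ell(t)=\lfloor g(t)\rfloor,\qquad p(t)=L(2^{\ell(t)}-1).$$

Write $\ell_i$ and $p_i$ for their values just before job $i$ is processed.

A slot $u\in[a_i,T-P_i+1]$ is a *step* for job $i$ if $u=a_i$ or $\ell_i(u-1)>\ell_i(u)$. Define

$$\mathrm{cost}_i(u)=\phi_i\Big(P_0\,p_i(u)+\sum_{t=u}^{u+P_i-1}p_i(t)\Big),\tag{3}$$

$$\mu_i=\max\Big\{0,\ \max_{u\text{ a step}}\big[f_i(u+P_i-1-a_i)-\mathrm{cost}_i(u)\big]\Big\}.\tag{4}$$

**Algorithm 1 (STAIR).** Set $g\equiv0$ and draw one of $512m$ colors uniformly at random. When job $i$ arrives:

1. If $\mu_i=0$, reject it and stop.
2. Let $u_i$ be a maximizing step in (4). *Book* the job on $J_i=[u_i,u_i+P_i)$ by setting
$$g(t)\leftarrow\min\{g(t)+\phi_i,\ \lfloor g(t)\rfloor+1\}\qquad(t\in J_i).$$
3. Color $J_i$, with size $\min(1,16\phi_i)$, using Algorithm 2 with $\lambda=32m$. If it does not receive the drawn color, reject the job and stop. The booking stays in the ledger.
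4. Admit the job, with $n_i$ workers and $n_i'$ parameter servers throughout $J_i$.
5. If $\phi_i\ge1/16$, use any fixed placement that fits in the empty cluster. Otherwise place each container in its home group as described below.

Starting only at steps, and cutting each update at the next integer, keeps the staircase intact for jobs of all sizes. The term $P_0p_i(u)$ makes the guarantee depend on lengths only through their ratio.

### C. Subroutine for Selection and Placement

The subroutine receives intervals with sizes $\sigma\in(0,1]$, in any order. It is given a bound $\lambda$ on their total size in any slot.

**Algorithm 2 (after [11], [12]).**

1. An interval is *light*, with weight $4\sigma$, if $\sigma\le1/4$. Otherwise it is *heavy*, with weight 1. The two families are handled separately.
2. The *class* of a new interval is the least $j\ge1$ with the following property. In each of its slots, its own weight plus that of the earlier intervals of classes at most $j$ is at most $j$.
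3. Each light class has one color. Each heavy class has three, and a heavy interval takes one not used by an overlapping interval.

For placement, each group $\mathcal G$ runs its own copy of Algorithm 2 with $\lambda=|\mathcal G|/16$, using its servers as colors. A worker of job $i$ is presented as the interval $J_i$ with size $\omega_{i\mathcal G}$. Parameter servers are treated likewise.

### D. Theoretical Analysis

The first statement is the guarantee of [11], [12] in the form we need. Appendix A proves it for completeness.

**Theorem 1 (Guarantee of Subroutine).** *Algorithm 2 uses a fixed palette of $\lceil4\lambda\rceil+3\lfloor4\lambda\rfloor$ colors. Each color has total size at most 1 in every slot.*

**Theorem 2 (Correctness).** *Under Assumption 1, STAIR always satisfies (1) and (2). Each admitted job runs without interruption on a fixed set of containers, which never move.*

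**Theorem 3 (Running Time).** *Under Assumption 1, STAIR uses $O((H+K)(R+N_iT)+mT)$ arithmetic operations and utility evaluations for job $i$.*

Appendix B proves Theorems 2 and 3. Our main result is the following.

**Theorem 4 (Competitive Ratio).** *Under Assumption 1, for jobs and containers of any size, STAIR is $C\,GR\lceil\log_2(1+\rho)\rceil$-competitive, where $C$ is an absolute constant. If all footprints are at most $1/(32m)$, a deterministic variant has the same guarantee.*

The proof, in Appendix C, gives $C<1.5\cdot10^5$. We have not optimized this constant.

**Theorem 5 (Lower Bound).** *Fix any $R,H,K\ge1$, $\theta\ge1$, integers $T\ge D\ge1$, and $\varepsilon>0$. There is a cluster with identical servers in each pool on which every randomized online algorithm has ratio at least*

$$(2R-1)\Big(\ln\theta+\sum_{j=1}^D\frac1j\Big)\ \ge\ (2R-1)\Big(\frac12+\ln\theta D\Big),$$

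*and every deterministic one has ratio at least $\theta D$. The inputs have positive densities in $[1,\theta]$ and lengths in $[1,D]$. No container needs more than an $\varepsilon$ fraction of any server capacity.*

Appendix D gives the proof. Hence Theorem 4 is tight up to a constant factor when $G$ is bounded.

Some dependence on $G$ is also necessary. Give worker server $h\in\{1,\dots,G\}$ the capacities $(1,h,G+1-h)$, and make the other pool ample. A worker with demand $(1,j,G+1-j')$ fits exactly on servers $j,\dots,j'$. Use jobs of utility 1 that need $j'-j+1$ such workers in slot 1. Then $R=3$ and $\rho=1$. The problem becomes call admission on a line with $G$ edges, whose randomized ratio is $\Omega(\log G)$ [8].

## V. Performance Comparison

We compare our guarantees analytically with that of OASiS.

Let $C_1=\sum_{h,r}c_h^r$. Let $U_1$ be the largest ratio of a job's attainable utility to one of its positive demands $w_i^r$. Bao et al. set

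$$L_1=\frac1{4\eta_1}\min_i\frac{f_i(T-a_i)}{W_i\sum_rw_i^r},\qquad \eta_1\ge\max\Big\{1,\ \max_i\frac{TC_1}{W_i\sum_rw_i^r}\Big\}.$$

They define $U_2,L_2,\eta_2$ likewise for the other pool. Their ratio is $2\alpha$, where $\alpha=\max\{1,\ln(U_1/L_1),\ln(U_2/L_2)\}$.

With the tightest $L$ and $U$, our parameter satisfies $4\rho\le e^\alpha$. To see this, let $f_{\min}=\min_if_i(T-a_i)$. We may assume $f_{\min}>0$, as otherwise $\alpha=\infty$. Then $L\ge f_{\min}/T\ge4C_1L_1$. Also $\phi_i\ge\nu_i\ge w_i^r/C_1$ for some $r$ with $w_i^r>0$, so $U\le C_1U_1$. Thus $\rho\le U_1/(4L_1)$.

### A. Large Jobs

Small containers alone do not give the ratio $2\alpha$. Take $R=H=K=T=1$ with unit capacities. A job of utility 1 arrives, needing $n$ workers and $n$ parameter servers of size $1/n$. OASiS accepts it, as any deterministic algorithm with finite ratio must. An otherwise identical job of utility $\theta$ follows and is lost.

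The ratio is $\theta$, whereas $\eta_1=\eta_2=1$ gives $2\alpha=2\ln(4n\theta)$. On these inputs STAIR has ratio $O(1+\ln\theta)$.

### B. Small Jobs

For negligible jobs, the factor $C\,GR$ can make the bound of Theorem 4 exceed $2\alpha$. In that regime, standard prices that start at zero [3], [6] improve on $2\alpha$ directly.

Call job $i$ *$\delta$-small* if $n_iw_i^r\le\delta c_h^r$ and $n_is_i^r\le\delta c_k^r$ for all $h,k,r$. Let $\bar L_1$ be the minimum of $F/(W_i\sum_rw_i^r)$ over jobs $i$ and their positive attainable utilities $F$. Define $\bar L_2$ likewise, and put $\rho_0=\max_jU_j/\bar L_j\ge1$. Since $\bar L_j\ge4\eta_jL_j$, we have $4\rho_0\min(\eta_1,\eta_2)\le e^\alpha$.

**Theorem 6 (Small Jobs).** *Let the servers be arbitrary, let all jobs be $\delta$-small with $0<\delta<1$, and let $U_j$ and $\bar L_j$ be known. For $0<\varepsilon\le1$, put $\gamma=\ln(1+2\rho_0/\varepsilon)/(1-\delta)$. A deterministic algorithm has ratio*

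$$(1+\varepsilon)\frac{e^{\gamma\delta}-1}{\delta},\quad\text{which tends to}\quad(1+\varepsilon)\ln\Big(1+\frac{2\rho_0}{\varepsilon}\Big)\ \text{ as }\delta\to0.$$

Appendix E gives the proof. For $\varepsilon=1$ the limit is $2\ln(1+2\rho_0)<2\alpha$. For large $\rho_0$ and $\varepsilon=1/\ln\rho_0$ it is $\ln\rho_0+\ln\ln\rho_0+O(1)$. The leading constant is optimal, because online knapsack with small items is a special case and has lower bound $1+\ln\rho_0$ [14].

One scheduler can serve both regimes. Run STAIR with probability $\zeta$, and otherwise run the algorithm of Theorem 6 on the $\delta$-small jobs only. This loses a factor $1/\zeta$ in Theorem 4 and $1/(1-\zeta)$ in Theorem 6.

### C. Decaying Utilities

The lower bound in Assumption 1 need not cover a summable tail.

**Theorem 7 (Decaying Utilities).** *Let $\psi\ge0$ be non-increasing, with $\Psi=\sum_{\tau\ge0}\psi(\tau)<\infty$. Replace the lower bound on utilities in Assumption 1 by two conditions:*

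- *each attainable $f_i(\tau)$ has density at least $L$ or at most $\psi(\tau)$;*
- *each job's best utility $f_i(P_i-1)$ has density at least $L+\Psi$.*

*Then STAIR, treating utilities of density below $L$ as zero, has at most twice the ratio stated in Theorem 4.*

Appendix F gives the proof. The simulations of [1] use $f_i(\tau)=\gamma_1/(1+e^{\gamma_2(\tau-\gamma_3)})$, with $\gamma_1\in[1,100]$, $\gamma_3\in[1,15]$ and $\gamma_2\in\{0\}\cup[0.01,6]$. Suppose lengths are bounded above and footprints below, independently of $T$.

Then $U$ is bounded and the best densities are bounded below. Decaying densities are at most $Ae^{-\tau/100}$ for a constant $A$. Take $\psi(\tau)=\min(L,Ae^{-\tau/100})$. Since $\Psi\to0$ as $L\to0$, Theorem 7 applies with $\rho$ independent of $T$. In contrast, one job with $\gamma_2>0$ arriving in slot 1 makes $\alpha=\Omega(T)$.

## VI. Conclusion

For clusters with a bounded number of server types and known ranges of densities and lengths, the optimal competitive ratio for jobs of arbitrary size is $\Theta(R(1+\ln\theta D))$. Rigid reservations made on arrival attain it. The constant in our upper bound is large, and the best dependence on the number of server types remains open.

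## Appendix A: Proof of Theorem 1

In any slot, the light intervals weigh at most $4\lambda$, and there are at most $\lfloor4\lambda\rfloor$ heavy intervals. So there are at most $\lceil4\lambda\rceil$ light classes and $\lfloor4\lambda\rfloor$ heavy classes.

Fix a family and a class $j$. Each interval of this class contains a *witness* slot, where the earlier intervals of lower classes weigh more than $j-2$. For $j>1$ this holds because the interval failed the test for $j-1$ and weighs at most 1. For $j=1$ any of its slots will do.

The class-$j$ intervals covering a given witness weigh less than 2 in total. Indeed, the last of them to arrive passed the test for $j$ in that slot, when the lower classes there already weighed more than $j-2$.

Now consider the class-$j$ intervals covering a slot $t$. Those whose witness is at or after $t$ all cover the earliest such witness, so they weigh less than 2. The others weigh less than 2 by symmetry. A light class therefore has total size below 1 in every slot.

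In a heavy class, at most two intervals cover any slot. No interval contains another, since it would cover the other's witness. Every neighbor of an interval therefore covers one of its two endpoints, so it has at most two neighbors. Three colors suffice, and heavy intervals of one color are disjoint. ∎

## Appendix B: Proofs of Theorems 2 and 3

**Lemma 1.**

(a) *When job $i$ arrives, $g$ is non-increasing on $[a_i,T]$.*

(b) *The jobs booked on slot $t$ while its level is $j-1$ have total footprint below 2. The total is at least 1 if $t$ ever reaches level $j$.*

(c) *The jobs booked on any slot have total footprint below $2m$.*

*Proof.* (a) We use induction over jobs. The map $v\mapsto\min(v+\phi_i,\lfloor v\rfloor+1)$ is non-decreasing and at least $v$. So a booking preserves the order inside $J_i$ and across its right end. At the left end, either $u_i=a_i$, or $g(u_i-1)\ge\ell_i(u_i)+1$, which is at least the new value of $g(u_i)$. Arrival times never decrease, so the claim holds for the next job.

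(b) The value $g(t)$ enters level $j-1$ at exactly $j-1$. It leaves that level with the first booking that brings the total footprint to 1 or more. Each footprint is at most 1.

(c) A booked job has $\phi_iP_0p_i(u_i)\le\mathrm{cost}_i(u_i)<U\phi_i$. Thus $2^{\ell_i(u_i)}<1+\rho$, and $\ell_i(u_i)\le m-1$. By (a), every slot of $J_i$ has level at most $m-1$ when the job arrives. Now sum (b) over $j=1,\dots,m$. ∎

*Proof of Theorem 2.* Constraint (1) holds because $n_iP_i\ge W_i$, $n_i\le N_i$ and $\beta_in_i\le n_i'\le n_i$.

By Lemma 1(c), the sizes in line 3 of Algorithm 1 total at most $32m$ per slot. Theorem 1 then gives $512m$ colors, and the admitted jobs have total size at most 1 per slot.

An admitted job with $\phi_i\ge1/16$ has size 1. It therefore runs alone, and its placement is feasible.

In any other slot, the admitted footprints total at most $1/16$. The workers of job $i$ have total size $n_i\nu_i|\mathcal G|\le\phi_i|\mathcal G|$ in their home group $\mathcal G$. So that group's load is at most $|\mathcal G|/16$, and Algorithm 2 needs only

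$$\lceil|\mathcal G|/4\rceil+3\lfloor|\mathcal G|/4\rfloor\le|\mathcal G|$$

servers. On each server the sizes sum to at most 1, and $w_i^r\le\omega_{i\mathcal G}c_{\mathcal G}^r$. This gives (2) for workers. The other pool is handled identically. ∎

*Proof of Theorem 3.* Computing $n_i$, $\phi_i$ and a placement in the empty cluster takes $O((H+K)R)$ operations. Evaluating (4) with prefix sums takes $O(T)$. We store, for each slot, the weight of each class and the colors in use. Coloring an interval then costs a constant times its length times the palette size. This is $O(mT)$ for the job and $O((H+K)T)$ for each of its at most $2N_i$ containers. ∎

## Appendix C: Proof of Theorem 4

### A. Preliminaries

Fix any exact feasible solution. For each job it admits, let $F_i^*$ be its utility and put $x_i(t)=y_i(t)/n_i$. Set $x_i\equiv0$ for other jobs, and let $\Lambda=6GR$.

**Lemma 2.** *Each job admitted by this solution has $0\le x_i(t)\le1$ and $\sum_tx_i(t)\ge\max(P_i-1,P_i/2)$. Moreover, $\sum_i\phi_ix_i(t)\le\Lambda$ in every slot.*

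*Proof.* Exactness and feasibility give $y_i(t)\le n_i$. The sum $\sum_tx_i(t)=W_i/n_i$ is at least 1 and has ceiling $P_i$. This proves the first statement.

Bounding the maximum over resources by their sum, (2) gives for each worker group

$$\sum_{h\in\mathcal G}\sum_i\omega_{i\mathcal G}\,y_{ih}(t)\le\sum_{h\in\mathcal G}\sum_r\frac{c_h^r}{c_{\mathcal G}^r}\le2R|\mathcal G|.$$

If $y_{ih}(t)>0$, the worker fits on every server of the group. Then $\omega_{i\mathcal G}\le1$, so $\nu_i\le\omega_{i\mathcal G}/|\mathcal G|$. Hence $\sum_i\nu_iy_i(t)\le2GR$. Likewise $\sum_i\nu_i'z_i(t)\le2GR$.

If $y_i(t)>0$, then

$$z_i(t)\ge\max(1,\beta_iy_i(t))\ge x_i(t)\max(1,\beta_in_i)\ge x_i(t)\,n_i'/2 .$$

Thus $\phi_ix_i(t)\le\nu_iy_i(t)+2\nu_i'z_i(t)$. Summing over $i$ completes the proof. ∎

We now construct the stretched dual prices. Let $\pi_j=L2^{j-1}$, so that $p(t)=\sum_{j=1}^{\ell(t)}\pi_j$. For $j\ge1$, let $S_j$ be the set of slots whose final level is at least $j$.

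Scanning from left to right, choose $A_j\subseteq S_j$ so that the blocks $[t,t+P_0)$, $t\in A_j$, are disjoint and cover $S_j$. Their union splits into maximal runs $[b,b+l)$ of consecutive integers, each with $l\ge P_0$. Let $S_j^+$ be the union of the tripled runs $[b,b+3l)$, which may extend beyond $T$. Define

$$q(t)=\sum_{j\ge1}\pi_j\,\mathbf 1[t\in S_j^+].$$

Then $|S_j^+|\le3P_0|A_j|$, and $q(t)\ge p_i(t)$ for all jobs $i$ and slots $t$.

Let $F_i$ be the utility of job $i$'s booking, and let $V$ be the sum of $F_i$ over booked jobs.

**Lemma 3.** $\sum_tq(t)\le12V-6\sum_i\mu_i$.

*Proof.* For a booked job, let $J_{ij}=\{t\in J_i:\ell_i(t)=j-1\}$. By Lemma 1(a), this set is an interval, and it is empty for $j>\ell_i(u_i)+1$. Points of $A_j$ are at least $P_0$ apart, so

$$P_0|A_j\cap J_{ij}|\le|J_{ij}|+P_0 .$$

By Lemma 1(b), $|A_j|\le\sum_i\phi_i|A_j\cap J_{ij}|$. Summing over booked jobs, we get

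$$
\begin{aligned}
\frac13\sum_tq(t)&\le\sum_j\pi_jP_0|A_j|\le\sum_i\phi_i\sum_{j=1}^{\ell_i(u_i)+1}\pi_j\big(|J_{ij}|+P_0\big)\\
&=\sum_i\phi_i\Big(\sum_{t\in J_i}\big(p_i(t)+L\big)+P_0\big(2p_i(u_i)+L\big)\Big)\\
&\le\sum_i\big(2\,\mathrm{cost}_i(u_i)+2L\phi_iP_i\big).
\end{aligned}
$$

A booked job has $\mathrm{cost}_i(u_i)=F_i-\mu_i$. It also has $F_i>0$, so $L\phi_iP_i\le F_i$. All other jobs have $\mu_i=0$. The last sum is therefore at most $4V-2\sum_i\mu_i$. ∎

**Lemma 4.** *Every job admitted by the fixed solution satisfies*

$$F_i^*\le\mu_i+4\phi_i\sum_tx_i(t)q(t).\tag{5}$$

*Proof.* Shift time so that $a_i=0$. Let $\hat t$ be the job's completion slot in the fixed solution, and put $v=\hat t-P_i+1\ge0$. Let $u$ be the first slot of $[0,v]$ with $\ell_i(u)=\ell_i(v)$. By Lemma 1(a), $u$ is a step. A booking at $u$ ends by $\hat t$, so (4) gives

$$F_i^*\le\mu_i+\mathrm{cost}_i(u).$$

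For $1\le j\le\ell_i(u)$, the slots $t\ge0$ with $\ell_i(t)\ge j$ form an interval $[0,d_j)$. Since $\ell_i(v)=\ell_i(u)$, we have $d_j\ge v+1$. Splitting (3) by levels gives

$$\mathrm{cost}_i(u)\le\phi_i\sum_{j=1}^{\ell_i(u)}\pi_j\big(P_0+\min(P_i,d_j)\big).\tag{6}$$

Levels never fall, so $[0,d_j)\subseteq S_j$. This interval lies in one run $[b,b+l)$, where $b\le0$, $b+l\ge d_j$ and $l\ge\max(d_j,P_0)$. Hence $[0,2d_j+P_0)\subseteq S_j^+$.

Let $X_j$ be the sum of $x_i(t)$ over $[0,2d_j+P_0)$. We apply Lemma 2 in two cases.

- If $\hat t<2d_j+P_0$, then $X_j\ge P_i/2\ge(P_0+P_i)/4$.
- Otherwise, at most $\hat t+1-2d_j-P_0$ of the mass of $x_i$ lies outside the interval. Hence
$$X_j\ge P_i-1-(\hat t+1-2d_j-P_0)=2d_j+P_0-v-1\ge d_j+P_0 .$$

In both cases $P_0+\min(P_i,d_j)\le4X_j\le4\sum_{t\in S_j^+}x_i(t)$. Substituting into (6) proves (5). ∎

### B. Completing the Proof

Take the fixed solution to be optimal. Sum (5), then apply Lemmas 2 and 3:

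$$OPT\le\sum_i\mu_i+4\Lambda\sum_tq(t)\le48\Lambda V.$$

Bookings and their colors do not depend on the drawn color, so $\mathbb E[ALG]=V/(512m)$. The ratio is therefore at most $512\cdot48\cdot6\,GRm=147456\,GRm$.

Now suppose that all $\phi_i\le1/(32m)$. Run the ledger with footprints $32m\phi_i$ and bounds $L/(32m)$ and $U/(32m)$. This leaves $\rho$ and $m$ unchanged and multiplies $\Lambda$ by $32m$.

By Lemma 1(c), the true footprints booked on any slot total less than $1/16$. So every booked job can be admitted and placed as in Theorem 2. This deterministic algorithm has ratio at most $48\cdot32m\cdot6GR$. ∎

## Appendix D: Proof of Theorem 5

**Encoding vectors as jobs.** Give each worker server capacity $1/H$ in every resource, and each server of the other pool capacity $1/K$. Let $n\ge HK/\varepsilon$ be a multiple of $HK$. We use $d=2R-1$ coordinates: the $R-1$ non-bandwidth resources of each pool, and one bandwidth coordinate common to both.

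A job with vector $v\in(0,1]^d$ and length $P$ arrives in slot 1 and has $N_i=n$ and $W_i=nP$. Its containers demand the corresponding entries of $v/n$, so $\beta_i=1$ and $\phi_i=\|v\|_\infty$. Its utility is zero after slot $P$.

To earn anything, such a job must run at full speed from slot 1. Containers can be spread evenly over the servers. So a set of jobs can all earn their utilities exactly when their vectors sum to at most 1 in every coordinate. We disregard admissions that earn zero.

**Deterministic algorithms.** Offer an all-ones job of length 1 and utility 1. If it is rejected, the ratio is infinite. Otherwise, offer an all-ones job of length $D$ and utility $\theta D$.

**Batches.** Fix $\delta\in(0,1)$, and let $\epsilon_\kappa=\delta d^{-\kappa}$ for $\kappa\ge1$. Batch $\kappa$ has $d$ potential jobs. The $r$-th has entry $1-(d-1)\epsilon_\kappa$ in coordinate $r$ and $\epsilon_\kappa$ elsewhere. These $d$ jobs fit together. Each has all entries at least $\epsilon_\kappa$ and footprint at least $1-\delta$.

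Jobs from batches $\kappa<\kappa'$ never fit together. In the large coordinate of the later job, their entries sum to at least $1-(d-1)\epsilon_{\kappa'}+\epsilon_\kappa>1$.

A batch releases its first job. After each release it continues independently with probability $\delta$, up to $d$ jobs.

**Phases.** Fix an integer $Z\ge1$ and put $M=D+Z$. Define $\chi_j=j$ for $j\le D$, and $\chi_{D+j}=D\theta^{j/Z}$ for $1\le j\le Z$.

Phase $j$ consists of a fixed number of new batches. Their jobs have length $\min(j,D)$ and utility $\chi_j\phi_i$, so their densities lie in $[1,\theta]$. We use enough batches that, with probability at least $1-\delta$, one is released in full. On the random input that stops after phase $j$,

$$\mathbb E[OPT]\ge(1-\delta)^2d\chi_j .$$

Let $\zeta_l$ be the probability that the algorithm's first admission occurs in phase $l$. It is the same for all stopping points $j\ge l$.

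After its first admission, the algorithm can take jobs only from the same batch. The remaining continuation coins are independent of its past. So it admits at most $1/(1-\delta)$ jobs in conditional expectation. Writing $Q_j=\sum_{l\le j}\zeta_l\chi_l$, its expected utility on this input is at most $Q_j/(1-\delta)$.

A $\Gamma$-competitive algorithm therefore has $Q_j\ge(1-\delta)^3d\chi_j/\Gamma$ for all $j$. Summation by parts gives

$$
\begin{aligned}
1\ge\sum_{j=1}^M\zeta_j&=\frac{Q_M}{\chi_M}+\sum_{j<M}Q_j\Big(\frac1{\chi_j}-\frac1{\chi_{j+1}}\Big)\\
&\ge\frac{(1-\delta)^3d}{\Gamma}\Big(\sum_{j=1}^D\frac1j+Z\big(1-\theta^{-1/Z}\big)\Big).
\end{aligned}
$$

Letting $\delta\to0$ and $Z\to\infty$ proves the bound. ∎

## Appendix E: Proof of Theorem 6

A *cell* is a server, resource and slot with positive capacity. In pool $j$, a cell with reserved fraction $v$ has unit price $\frac12\varepsilon\bar L_j(e^{\gamma v}-1)$.

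For job $i$, consider all schedules that satisfy (1), use exactly $W_i$ worker-slots and have $y_i(t)\le n_i$. Choose one that maximizes utility minus cost, and admit the job if this payoff is positive. Let $\mu_i$ be the positive part of the payoff.

A cell with $v\ge1-\delta$ has price at least $U_j$, so no schedule with positive payoff uses it. A schedule adds at most $\delta$ to the reserved fraction of any cell. Thus (2) holds.

Let $\Phi$ be the sum of the $\mu_i$ so far, plus the sum over cells of capacity times price. Initially $\Phi=0$. Prices only rise, and the schedules of an exact optimum are among those considered. So each job's utility in that optimum is at most $\mu_i$ plus the cost of its schedule at the final prices. Summing and using (2) shows that finally $\Phi\ge OPT$.

Put $\kappa=(e^{\gamma\delta}-1)/\delta\ge1$. By convexity, $e^{\gamma x}-1\le\kappa x$ on $[0,\delta]$. So reserving an amount $\Delta$ in a cell of price $p$ raises its capacity times price by at most $\kappa\Delta(p+\varepsilon\bar L_j/2)$.

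An admitted job of utility $F$ uses at most $W_i$ container-slots in each pool. It therefore reserves a total amount of at most $F/\bar L_j$ in pool $j$. Hence it raises $\Phi$ by at most

$$\mu_i+\kappa(F-\mu_i+\varepsilon F)\le\kappa(1+\varepsilon)F .$$

Summing over admitted jobs proves the theorem. ∎

## Appendix F: Proof of Theorem 7

The truncated utilities are non-increasing and satisfy Assumption 1, so Lemmas 1–4 apply to them. Fix an exact optimum for the original utilities, with values $F_i^*$.

Inequality (5) holds if $F_i^*\ge L\phi_iP_i$, by Lemma 4. It also holds trivially if $F_i^*\le\mu_i$. Call the optimum's remaining jobs *late*. They satisfy $\mu_i<F_i^*<L\phi_iP_i$.

The slot $a_i$ is always a step. So for a late job, (4) and Lemma 1(a) give

$$\Psi\phi_iP_i<f_i(P_i-1)-\mu_i\le\mathrm{cost}_i(a_i)\le2\phi_iP_i\,p_i(a_i).$$

Thus $\Psi<2q(a)$ for every slot $a$ in which a late job arrives.

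Since $\psi$ is non-increasing, Lemma 2 gives, for each late job,

$$F_i^*\le\psi(\hat t_i-a_i)\,\phi_iP_i\le2\sum_{t\ge a_i}\psi(t-a_i)\,\phi_ix_i(t).$$

By Lemma 2 again, the late jobs arriving in such a slot $a$ earn at most $2\Lambda\Psi\le4\Lambda q(a)$ in total. Adding (5) for the other jobs and applying Lemma 3, we obtain

$$OPT\le\sum_i\mu_i+8\Lambda\sum_tq(t)\le96\Lambda V .$$

This is twice the bound in Appendix C. ∎
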